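# A SHORT PROOF OF THE COVERING NUMBER ESTIMATES FOR MERCER KERNEL HILBERT SPACES ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the covering number estimates of Sheng, Wang and Chen for reproducing kernel Hilbert spaces on $S^q$, $q\ge2$. All their upper bounds follow from one inequality: if the Legendre coefficients of a zonal Mercer kernel are $O(l^{-\alpha})$ with $\alpha>1$, then the logarithm of the covering number of the ball of radius $R$, at uniform accuracy $\eta\le R/2$, is $O((R/\eta)^2\ln(R/\eta))$. The proof applies the perceptron argument on a finite net. The lower bounds follow from the usual comparison of volumes.

*Key words and phrases:* Covering number, Reproducing kernel Hilbert spaces, Spherical harmonics, Perceptron.

## 1. INTRODUCTION

Error bounds for kernel methods in learning theory often depend on how many uniform balls are needed to cover a ball of the hypothesis space. General estimates for this number are due to F. Cucker and S. Smale [1] and D. X. Zhou [2, 3]. For kernels on the sphere, B. H. Sheng, J. L. Wang and Z. X. Chen [4] gave lower and upper bounds in terms of the decay of the eigenvalues. Our purpose is to prove their bounds by simpler means.

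Fix $q\ge2$. Let $S^q\subset\mathbb R^{q+1}$ be the unit sphere, with geodesic distance $d$ and surface area $\omega_q$. Let $Y_{l,1},\dots,Y_{l,d_l}$ be a real $L^2$-orthonormal basis of the spherical harmonics of degree $l$, and let $\Pi_n$ be the span of the harmonics of degree at most $n$. We use the dimension counts

$$
d_l\le C(1+l)^{q-1},\qquad \dim\Pi_n=\binom{n+q}{q}+\binom{n+q-1}{q}\ge\frac{(n+1)^q}{q!},\tag{1}
$$

and the addition formula

$$
\sum_{k=1}^{d_l}Y_{l,k}(x)Y_{l,k}(y)=\frac{d_l}{\omega_q}P_l(x\cdot y),\tag{2}
$$

where $P_l$ is a polynomial of degree $l$ with $P_l(1)=1$ (see [5]). By (2) and the Cauchy–Schwarz inequality, $|P_l|\le1$ on $[-1,1]$.

The kernels considered in [4] and here are

$$
K(x,y)=\sum_{l=0}^\infty\frac{\lambda_ld_l}{\omega_q}P_l(x\cdot y),\qquad \lambda_l>0,\quad\sum_{l=0}^\infty\lambda_ld_l<\infty.\tag{3}
$$

An example is the Poisson kernel $K_0(x,y)=(1-\gamma^2)(1-2\gamma\,x\cdot y+\gamma^2)^{-(q+1)/2}$, $0<\gamma<1$, for which $\lambda_l$ is a constant multiple of $\gamma^l$.

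The reproducing kernel Hilbert space $\mathcal H_K$ consists of the functions

$$
f=\sum_{l,k}c_{l,k}Y_{l,k}\qquad\text{with}\qquad\|f\|_K^2=\sum_{l,k}\frac{c_{l,k}^2}{\lambda_l}<\infty.\tag{4}
$$

Indeed, by (2) these series converge uniformly, and $K_x=K(x,\cdot)$ has coefficients $\lambda_lY_{l,k}(x)$, so that $\langle f,K_x\rangle_K=f(x)$.

Write $B_R=\{f:\|f\|_K\le R\}$, and let $I_K$ be the inclusion of $\mathcal H_K$ in $C(S^q)$. The least number of closed balls of radius $\eta$ in $C(S^q)$ that cover $B_R$, or equivalently its closure, depends only on $R/\eta$. We denote it by

$$
\mathcal N(t)=\mathcal N\big(\overline{I_K(B_R)},\eta\big),\qquad t=R/\eta,
$$

and take $R=1$ in the proofs. Requiring open balls, or centers in the set, gives a number between $\mathcal N(t)$ and $\mathcal N(3t)$, which affects only the constants in the upper bounds.

The principal upper bound of [4], Theorem 3.1 there, is

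$$
\ln\mathcal N(t)=O(t^q\ln t)\qquad\text{if }\ \lambda_ld_l\sim(1+l)^{-\alpha},\quad\alpha\ge q.\tag{5}
$$

The argument in [4] combines Zhou's theorem on inverse kernel matrices with positive cubature, polynomial interpolation and norming sets. It needs a degree $n$ that is at least of order $t^{2/(\alpha-1)}$ and at most of order $t$. As printed, it therefore leaves out the cases $q=2$, $2\le\alpha<3$.

We know of three other approaches.

- T. Jordão and K. Gonzalez [6, 7] truncate the series (4) and cover a finite-dimensional ball, as T. Kühn [8] did for the Gaussian kernel. This is short, and it gives the exact order for geometric decay. For power decay it gives $O(t^{2q/(\alpha-1)}\ln t)$, which implies (5) only when $\alpha\ge3$.
- R. Takhanov [9] obtains $O(t^2)$ for Hölder continuous kernels from the dual Sudakov inequality and Dudley's bound for Gaussian processes. Once Hölder continuity is checked, this covers all of (5).
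- One may identify $\mathcal H_K$ with a Sobolev space and use the entropy estimates that go back to M. S. Birman and M. Z. Solomyak [10]. For a treatment on the sphere, based on cubature and Marcinkiewicz–Zygmund inequalities, see [11].

Our proof covers all of (5) and uses no entropy theorem, probability or cubature. If a function is large at a point $x$, subtracting a fixed small multiple of $\pm K_x$ lowers its squared norm by a definite amount. This can happen only $O(t^2)$ times, and each time there are only polynomially many choices of $x$ in a net.

The decreasing-norm argument is that of the perceptron convergence theorem of A. Novikoff [12]. Its use for covering numbers on finite samples is due to T. Zhang [13], and V. Temlyakov [14] makes a related use of greedy approximation. Our contribution is the observation that this argument and a crude Hölder estimate suffice for every upper bound in [4].

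Section 2 proves the lower bounds of [4], and Section 3 proves its upper bounds. Section 4, which neither of them needs, shows that the same lemma also recovers the known exact order for power decay.

We write $C$ for positive constants that may depend on $q$ and on the constants in the decay hypothesis, but not on $R$ or $\eta$. The notation $A\sim B$ means that $A/B$ lies between two positive constants. A $\delta$-net is a subset of $S^q$ within distance $\delta$ of every point. For $0<\delta\le1$ there is one with at most $C\delta^{-q}$ points: take a maximal $\delta$-separated set and add up the areas of the disjoint open caps of radius $\delta/2$ around its points.

## 2. THE LOWER BOUND ESTIMATES

The following statements contain Theorems 2.1 and 2.2 of [4].

**Theorem 2.1.** *Let the kernel (3) satisfy $\lambda_l\ge c\gamma^l$ with $c>0$ and $0<\gamma<1$, as $K_0$ does. Put $B_0=\omega_q/c$. There is $A_0>0$ such that, for $0<\eta\le\sqrt{\gamma/B_0}\,R$,*

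$$
\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\ge\left\{A_0\left[\frac12\log_{1/\gamma}\left(\frac1{B_0}\Big(\frac R{2\eta}\Big)^2\right)-\frac12\right]^q-1\right\}\ln2.\tag{6}
$$

**Theorem 2.2.** *Let the kernel (3) satisfy $\lambda_l\ge c(1+l)^{-\alpha}$ with $c>0$ and $\alpha>1$. Put $B_0=\omega_q/c$ and $A_0=1/q!$. Then, for all $\eta>0$,*

$$
\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\ge\left\{A_0\left[\frac12\left(\frac1{B_0}\Big(\frac R{2\eta}\Big)^2\right)^{1/\alpha}-1\right]^q-1\right\}\ln2.\tag{7}
$$

Here, as in [4], finiteness of $K(x,x)$ forces $\alpha>q$ in Theorem 2.2. The square brackets may be read as ordinary brackets or as integer parts, since the proof covers both readings.

Both theorems rest on the standard volume argument (compare [6, 8]), which we include for completeness.

**Lemma 2.1.** *If $s\ge0$ and $\lambda_l\ge4\omega_q/t^2$ for all $l\le s$, then $\log_2\mathcal N(t)\ge s^q/q!$.*

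*Proof.* Put $n=\lfloor s\rfloor$ and $\rho=\sqrt{\omega_q}/t$, and give $\Pi_n$ the $L^2$ norm. By (4), $B_1$ contains a ball of $\Pi_n$ of radius $2\rho$. The orthogonal projection onto $\Pi_n$ fixes this ball, and maps each uniform ball of radius $1/t$ into a ball of radius $\rho$. Comparing volumes gives $\mathcal N(t)\ge2^{\dim\Pi_n}$. Now use (1). ∎

*Proof of Theorems 2.1 and 2.2.* Put, respectively,

$$
s=\log_{1/\gamma}\frac{t^2}{4B_0},\qquad s=\Big(\frac{t^2}{4B_0}\Big)^{1/\alpha}-1.
$$

In both cases $\lambda_l\ge4\omega_q/t^2$ for $l\le s$, and the expression in square brackets is $u=(s-1)/2$. If $u\ge0$, then $s\ge u$, and Lemma 2.1 gives the assertion for any $A_0\le1/q!$.

Suppose that $u<0$. In (7) we have $u>-1$, so the right side is nonpositive. In (6) the restriction on $\eta$ gives $u\ge-\log_{1/\gamma}2$, so the right side is nonpositive for $A_0=\min\{1/q!,\,(1+\log_{1/\gamma}2)^{-q}\}$. ∎

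## 3. THE UPPER BOUND ESTIMATES

One estimate serves for both power and exponential decay.

**Theorem 3.1.** *Let the kernel (3) satisfy $\lambda_ld_l\le c(1+l)^{-\alpha}$ for some $c>0$ and $\alpha>1$. There is $C=C(q,\alpha,c)$ such that, for $0<\eta\le R/2$,*

$$
\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\le C\Big(\frac R\eta\Big)^2\ln\frac R\eta.\tag{8}
$$

Since $q\ge2$, this contains (5). We need two lemmas. The first is a form of the mistake bound argument of [12, 13].

**Lemma 3.1.** *Let $K$ be any real reproducing kernel, and let $X$ be a set of $M$ points at which $K(x,x)\le\kappa^2$, where $\kappa>0$. For $\varepsilon>0$ put $m=\lfloor\kappa^2/\varepsilon^2\rfloor$. There is a set $G\subset\mathcal H_K$ with*

$$
|G|\le\binom{2M+m}{m}\le(2M+1)^m
$$

*such that for every $f\in B_1$ some $g\in G$ satisfies $\|f-g\|_K\le1$ and $|f-g|\le\varepsilon$ on $X$.*

*Proof.* Start with $h=f$. As long as $|h(x)|>\varepsilon$ at some $x\in X$, replace $h$ by $h-\sigma\varepsilon\kappa^{-2}K_x$, where $\sigma$ is the sign of $h(x)$. By the reproducing property,

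$$
\Big\|h-\frac{\sigma\varepsilon}{\kappa^2}K_x\Big\|_K^2\le\|h\|_K^2-\frac{2\varepsilon|h(x)|}{\kappa^2}+\frac{\varepsilon^2}{\kappa^2}<\|h\|_K^2-\frac{\varepsilon^2}{\kappa^2}.
$$

The process therefore stops after at most $m$ steps, with $\|h\|_K\le1$ and $|h|\le\varepsilon$ on $X$. Then $g=f-h$ is a sum of $m$ terms, each equal to $0$ or to one of the functions $\pm\varepsilon\kappa^{-2}K_x$, $x\in X$. Let $G$ be the set of all such sums. Each is determined by a multiset of $m$ choices from $2M+1$ possibilities. ∎

**Lemma 3.2.** *Under the hypothesis of Theorem 3.1 there are $L\ge1$ and $\tau>0$, depending only on $q,\alpha,c$, such that $\|K_x-K_y\|_K\le L\,d(x,y)^\tau$ for all $x,y\in S^q$.*

*Proof.* Choose $0<\tau\le1/2$ with $4\tau<\alpha-1$. Write $P_l(\cos\theta)=\sum_{k=0}^lb_k\cos k\theta$. Since $|P_l|\le1$, the Fourier coefficients satisfy $|b_k|\le2$. Hence, for $\theta\ge0$,

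$$
1-P_l(\cos\theta)=\sum_{k=1}^lb_k(1-\cos k\theta)\le\min\{2,\,2l^2\theta\}\le2(l^2\theta)^{2\tau}.
$$

With $\theta=d(x,y)$ we obtain

$$
\|K_x-K_y\|_K^2=\frac2{\omega_q}\sum_l\lambda_ld_l\big(1-P_l(\cos\theta)\big)\le\frac{4c}{\omega_q}\,\theta^{2\tau}\sum_l(1+l)^{4\tau-\alpha},
$$

and the last series converges. ∎

*Proof of Theorem 3.1.* Let $t\ge2$ and $\varepsilon=1/(2t)$. Take an $(\varepsilon/L)^{1/\tau}$-net $X$ with $M\le Ct^{q/\tau}$ points. By Lemma 3.2, every $y\in S^q$ has a point $x\in X$ with $\|K_y-K_x\|_K\le\varepsilon$.

Apply Lemma 3.1 with $\kappa^2=\omega_q^{-1}\sum_l\lambda_ld_l$. For $f\in B_1$, the remainder $h=f-g$ satisfies

$$
|h(y)|\le|h(x)|+\|h\|_K\|K_y-K_x\|_K\le2\varepsilon=1/t.
$$

Thus the uniform balls of radius $1/t$ centered at the elements of $G$ cover $B_1$, and

$$
\ln\mathcal N(t)\le m\ln(2M+1)\le4\kappa^2t^2\ln\big(2Ct^{q/\tau}+1\big).
$$

This gives (8). ∎

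**Corollary 3.1.** *Suppose that the kernel (3) satisfies one of the following:*

*(i) $\lambda_ld_l\sim(1+l)^{-\alpha}$ with $\alpha\ge q$;*

*(ii) $\lambda_ld_l\sim e^{-\alpha(1+l)}$ with $\alpha>0$;*

*(iii) $K=K_0$.*

*Then, for all $0<\eta\le R/2$,*

$$
\ln\mathcal N\big(\overline{I_K(B_R)},\eta\big)\le C\Big(\frac R\eta\Big)^q\ln\frac R\eta.
$$

*Proof.* In each case $\lambda_ld_l\le C(1+l)^{-2}$. Apply Theorem 3.1 and use $t^2\le t^q$. ∎

The three cases give Theorem 3.1, Theorem 3.2 and Corollary 3.1 of [4], respectively. The further restrictions on $\eta$ made there are not needed, nor is the additional term of order $(R/\eta)^{q+1}$ in case (ii).

## 4. THE EXACT ORDER FOR POWER DECAY

The bound (8) is not sharp. Applying Lemma 3.1 to each dyadic block of degrees gives the true order.

**Theorem 4.1.** *If the kernel (3) satisfies $\lambda_ld_l\sim(1+l)^{-\alpha}$ with $\alpha>1$, then*

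$$
\ln\mathcal N(t)\sim t^{2q/(\alpha+q-1)}\qquad\text{for all sufficiently large }t.
$$

This is the known order for a Sobolev ball (see [10, 11]), and the dyadic decomposition is standard. We pass from a net to the sphere as in [15], using Bernstein's inequality: $\|T'\|_\infty\le n\|T\|_\infty$ for every trigonometric polynomial $T$ of degree at most $n$.

*Proof.* Put $a=\alpha-1$ and $r=(q+a)/2$. By (1), $\lambda_l\ge c(1+l)^{-2r}$ for some $c>0$, so the lower bound follows from Theorem 2.2.

For $j\ge0$, let $V_j\subset\mathcal H_K$ be spanned by the harmonics with $2^j\le l+1<2^{j+1}$. Its reproducing kernel is the corresponding part of (3), which has diagonal value $\kappa_j^2\le C2^{-ja}$.

Take a $2^{-j-2}$-net $X_j$ with $M_j\le C2^{jq}$ points. On any great circle, $p\in V_j$ is a trigonometric polynomial of degree less than $2^{j+1}$. Bernstein's inequality thus gives $\|p\|_\infty\le\max_{X_j}|p|+\frac12\|p\|_\infty$, that is,

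$$
\|p\|_\infty\le2\max_{X_j}|p|.\tag{9}
$$

Fix an integer $J\ge0$ and write $k=j-J$. Apply Lemma 3.1 to $V_j$ and $X_j$ with $\varepsilon_j=2^{-Jr}(1+|k|)^{-2}$. We obtain sets $G_j\subset V_j$ whose parameters satisfy

$$
M_j\le C2^{Jq}2^{kq},\qquad m_j\le C2^{Jq}2^{-ka}(1+|k|)^4.
$$

For large $j$ we have $m_j=0$ and $G_j=\{0\}$, so the sumset $G=\sum_jG_j$ is finite. Each $f\in B_1$ is the uniformly convergent sum of its components in the spaces $V_j$, and these have $\mathcal H_K$-norm at most $1$. By (9), the uniform distance from $f$ to $G$ is at most $2\sum_j\varepsilon_j\le5\cdot2^{-Jr}$.

For every $z>0$, the binomial theorem gives

$$
\ln|G_j|\le\ln\binom{2M_j+m_j}{m_j}\le2M_j\ln(1+1/z)+m_j\ln(1+z).
$$

Choose $z=2^{k(q+a)}$. Use $\ln(1+v)\le v$ in the first term if $k\ge0$, and in the second if $k<0$. The other logarithm is at most $C(1+|k|)$. Therefore

$$
\ln|G_j|\le C2^{Jq}(1+|k|)^5\,2^{-|k|\min\{a,q\}},
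$$

and summation over $j$ yields $\ln|G|\le C2^{Jq}$. For $t\ge1$, take the least $J$ with $2^{Jr}\ge5t$. Then $\ln\mathcal N(t)\le Ct^{q/r}$, as required. ∎
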